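# Worst-case User Placement for Temporal Fair Scheduling in Full-duplex Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The advantage of a full-duplex (FD) base station over a half-duplex (HD) one depends on where the users are. This paper determines how much of it survives the least favorable placement of $n$ users under long-term temporal fairness. The model is a single planar cell with path-loss exponent $\gamma$, power control and uncapped Shannon rates. With equal temporal shares, the worst-case gain is zero if no user can perform successive interference cancellation (SIC). Suppose instead that every user can, that the users avoid a fixed disk around the base station, and that the fading is independent Rayleigh. At high SNR, with residual self-interference a fixed multiple of the noise, the worst-case gain is then asymptotic to $\max\{\gamma/2,\,1+\gamma/4\}\ln n$ nats. We determine it up to a constant at high SNR, and up to $O(\ln\ln n)$ whenever the cell-edge uplink SINR is at least one. For $\gamma\ge4$, and for static channels with any $\gamma$, we find the high-SNR gain up to $o(1)$. An asymptotically worst placement in these cases is a hexagonal lattice in logarithmic polar coordinates. For static channels we also treat unequal shares of order $1/n$ and partial SIC capability.

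## I. Introduction

An FD base station (BS) can receive from one HD user while it transmits to another. The uplink (UL) user then interferes with the downlink (DL) user, who either treats the interference as noise (FD-IN mode) or decodes and removes it (FD-SIC mode). Shahsavari, Shirani, Khojastepour and Erkip [1] studied the joint choice of users and modes when each user must be active for a prescribed share of the time. They characterized the feasible shares and showed that threshold based strategies are optimal. Their simulations compare uniformly distributed users with users gathered in hotspots. A single hotspot leaves FD-IN with little gain over HD, and SIC restores the gain.

This comparison suggests a question: *which placement of the users is the worst, and how much gain is left there?* A pair of users gains little when it forms an equilateral triangle with the BS. The interference is then too strong to ignore and too weak to decode at a high rate. In the plane, many users cannot all be in this position relative to one another. However, one good pair is not enough, since temporal fairness requires good partners for nearly everyone.

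Earlier large-system results prescribe the channel statistics instead of the geometry. The closest is by Karakus and Diggavi [2]. They showed that opportunistic scheduling asymptotically removes the cost of inter-user interference when all links are i.i.d. They also gave a clustered model, with equal interference gains inside each cluster, in which the cost persists for any number of users. Doubly logarithmic multiuser diversity gains for FD schedulers are derived in [3], and laws relating the number of users to the SNR appear in opportunistic interference alignment [4]. The benefit of decoding strong interference goes back to Carleial [5]. To our knowledge, the worst-case placement has not been studied. The contributions are the following.

- For Rayleigh fading, equal shares, SIC at every user and a fixed exclusion disk, we give nearly matching bounds on the worst-case gain in terms of $n$, the SNR and the self-interference (Theorem 1). With bounded self-interference, the answer changes form at $\gamma=4$.
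- In the same setting, we find the exact exponent of the number of users that guarantees multiplexing gain two for every placement (Corollary 1).
- For static channels, a fixed exclusion disk, any feasible demands of order $1/n$ and any set of SIC-capable users, we find the worst-case utility up to a constant (Theorem 2).
- For equal shares and SIC at every user, we find the high-SNR gain up to $o(1)$ for static channels, and for Rayleigh fading with $\gamma\ge4$ and a fixed exclusion disk (Theorem 3).

*Notation:* We write $[n]=\{1,\dots,n\}$, $x^n=(x_1,\dots,x_n)$ and $y^+=\max\{y,0\}$. Rates are in nats. The letter $C$ denotes a positive constant that may change between occurrences. It depends only on the parameters that the statement being proved holds fixed.

## II. System Model

The BS is at the origin of the complex plane. A *placement* $x^n$ consists of $n\ge3$ distinct nonzero points with
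$$e^{-L}\le |x_i|\le 1,\qquad L\in[1,\infty].$$
A finite $L$ describes an exclusion disk around the BS, as in [1]. For $\gamma>0$, the power gains between user $i$ and the BS, and between users $i$ and $j$, are
$$g_i=\xi_i|x_i|^{-\gamma},\qquad h_{ij}=\xi_{ij}|x_i-x_j|^{-\gamma},\qquad \xi_{ij}=\xi_{ji}.$$
For *static channels*, every $\xi$ equals one. For *Rayleigh fading*, the variables $\xi_i$ and $\xi_{ij}$, $i<j$, are independent unit-mean exponentials. They are drawn afresh in each slot and are known to the scheduler.

### A. Communication Modes

The noise power is one. The UL power $p$ and the DL power $q$ lie in $[0,P]$, so $P$ is the cell-edge SNR. The residual self-interference has gain $\Psi\ge0$. We put
$$\beta=1+P\Psi,\qquad D=P/\beta,$$
and assume throughout that the cell-edge UL SINR $D$ is at least one.

The virtual user $\mathbf v_{i,j}$, $i\ne j$, activates user $i$ in UL and user $j$ in DL. The index $0$ marks an unused direction. The sum-rates of the two FD modes of [1] are
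$$
\begin{aligned}
\text{FD-IN:}\quad&\ln\Big(1+\frac{pg_i}{1+q\Psi}\Big)+\ln\Big(1+\frac{qg_j}{1+ph_{ij}}\Big),\\
\text{FD-SIC:}\quad&\ln\Big(1+\min\Big\{\frac{pg_i}{1+q\Psi},\frac{ph_{ij}}{1+qg_j}\Big\}\Big)+\ln(1+qg_j).
\end{aligned}
$$
FD-SIC is available when $j$ belongs to the set $\mathcal S\subseteq[n]$ of SIC-capable users.

### B. System Utility

The utility $R_{i,j}$ of an FD virtual user is its largest sum-rate over the powers and the available modes. The HD utilities are $R_{i,0}=R_{0,i}=\ln(1+Pg_i)$. Define
$$J^{\rm IN}_{ij}=g_ig_j\min\Big\{D,\frac1{\beta h_{ij}}\Big\},\qquad J^{\rm SIC}_{ij}=\min\{Dg_ig_j,\ h_{ij}\}\,\mathbb 1_{\{j\in\mathcal S\}}.$$

**Lemma 1.** *For distinct $i,j\in[n]$,*
$$\max\{g_i,\,g_j,\,\tfrac12J^{\rm IN}_{ij},\,J^{\rm SIC}_{ij}\}\ \le\ \frac{e^{R_{i,j}}}{P}\ \le\ 1+g_i+g_j+\max\{J^{\rm IN}_{ij},J^{\rm SIC}_{ij}\}.$$

*Proof.* The first two lower bounds come from FD-IN with one power set to zero. The other two come from $p=q=P$.

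For the upper bound, the exponential of the FD-IN rate is at most
$$1+Pg_i+Pg_j+\frac{pg_i}{1+ph_{ij}}\cdot\frac{qg_j}{1+q\Psi}.$$
The last term increases in $p$ and $q$, so it is at most $PJ^{\rm IN}_{ij}$. The exponential of the FD-SIC rate is the smaller of $(1+qg_j)\big(1+\frac{pg_i}{1+q\Psi}\big)$ and $1+qg_j+ph_{ij}$. It is therefore at most $1+Pg_i+Pg_j+PJ^{\rm SIC}_{ij}$. Divide by $P\ge1$. ∎

**Remark 1.** Unlike [1], we do not cap the spectral efficiency. We also choose the powers to maximize the sum-rate, with zero power allowed, whereas the simulations in [1] use a max-min rule. Our upper bounds on the FD utility hold for every power control rule.

### C. Temporal Fair Scheduling

Since the slots are i.i.d., we formulate long-term scheduling in terms of a *rule*, which is a randomized choice of virtual user given the current channels. A rule meets the demands $w=(w^n_{\rm UL},w^n_{\rm DL})$ if it activates each user $i$ in UL with probability $w_{{\rm UL},i}$ and in DL with probability $w_{{\rm DL},i}$. By [1, Theorem 1], nonnegative demands can be met if and only if
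$$\sum_i w_{{\rm UL},i}\le1,\quad \sum_i w_{{\rm DL},i}\le1,\quad \sum_i (w_{{\rm UL},i}+w_{{\rm DL},i})\ge1,\quad w_{{\rm UL},i}+w_{{\rm DL},i}\le1\ \ \forall i. \tag{1}$$
Let $U(x^n,w)$ be the supremum of the expected utility over rules that meet $w$.

**Definition 1 (Worst-case Gain).** Let $U_{\rm HD}(x^n)$ be $U(x^n,w)$ with all demands equal to $1/(2n)$, which forces an HD virtual user in every slot. Let $U_{\rm FD}(x^n)$ be $U(x^n,w)$ with all demands doubled to $1/n$. The worst-case gain and its high-SNR version are
$$\Gamma=\inf_{x^n}\,(U_{\rm FD}-U_{\rm HD}),\qquad \Gamma_\infty=\inf_{x^n}\,\liminf_{P\to\infty}\,(U_{\rm FD}-U_{\rm HD}),$$
where $\beta$ is held fixed in the limit.

## III. Worst-case Gain at Finite SNR

Without SIC, no gain can be guaranteed.

**Proposition 1.** *If $\mathcal S=\emptyset$, then $\Gamma=0$ in both channel models.*

*Proof.* Take an HD rule and give the active user a zero-power partner, chosen uniformly among the other users. This doubles all shares and preserves the utility, so $U_{\rm FD}\ge U_{\rm HD}$.

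Now place the users on an arc of the unit circle and put $G=P\max_i\xi_i$. By symmetry, $U_{\rm HD}=\mathbb E\ln(1+G)$. Treating $p\le h_{ij}^{-1/2}$ and $p>h_{ij}^{-1/2}$ separately gives
$$R_{i,j}\le\ln(1+G)+\ln\big(1+Gh_{ij}^{-1/2}\big).$$
Also $R_{i,j}\le2\ln(1+G)$. Shrink the arc and apply dominated convergence. ∎

### A. Rayleigh Fading

**Theorem 1.** *Consider Rayleigh fading with $\mathcal S=[n]$ and $L<\infty$. Let*
$$K=\max\Big\{n^{\gamma/2},\ \frac{n^{1+\gamma/4}}{\sqrt{\beta\ln n}}\Big\}.$$
*There is a constant $C=C(\gamma,L)$ such that, for all $n\ge3$ and $P\ge\beta\ge1$,*
$$\ln\min\Big\{K,\frac D{\ln n}\Big\}-C\ \le\ \Gamma\ \le\ \ln\min\{K,\ D\ln n\}+C.$$
*In particular, $|\Gamma-\ln K|\le C$ when $D\ge K\ln n$. Moreover, $|\Gamma_\infty-\ln K|\le C$.*

Appendix A contains the proof, which balances the two FD modes. If the users fill a region of diameter $\varepsilon$, neighbors are about $\varepsilon/\sqrt n$ apart, and FD-SIC gains about $\ln(n^{\gamma/2}\varepsilon^{-\gamma})$. There are also about $n^2$ pairs at distance of order $\varepsilon$. One of them is in a fade of depth $n^{-2}$, so FD-IN gains about $\ln(n^2\varepsilon^\gamma/\beta)$.

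For fixed $\beta$ and $\gamma\ge4$, the worst case is thus attained, up to a constant, by spreading the users out. For $\gamma<4$ it is attained by a hotspot whose diameter is $n^{1/4-1/\gamma}$ up to logarithmic factors.

**Corollary 1.** *In the setting of Theorem 1, let $n=\lceil P^\nu\rceil$ and $\beta=P^\kappa$, where $\nu>0$ and $0\le\kappa\le1$. Then*
$$\lim_{P\to\infty}\ \inf_{x^n}\frac{U_{\rm FD}}{U_{\rm HD}}=1+\min\Big\{1-\kappa,\ \max\Big\{\frac{\gamma\nu}2,\ \Big(1+\frac\gamma4\Big)\nu-\frac\kappa2\Big\}\Big\}.$$
*For $\kappa=0$, the limit equals two if and only if $\nu\ge\min\{2/\gamma,\ 4/(4+\gamma)\}$.*

This follows from Theorem 1 because $U_{\rm HD}=\ln P+\ln\ln n+O(1)$ uniformly over placements; see (4).

### B. Static Channels with General Demands

For feasible demands, define
$$\alpha=\sum_{i\in[n]}(w_{{\rm UL},i}+w_{{\rm DL},i})-1,\qquad \mu=\sum_{i\in\mathcal S}\min\{w_{{\rm UL},i},w_{{\rm DL},i}\}.$$
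Every rule that meets $w$ selects an FD virtual user with probability $\alpha$. The number $\mu$ measures the two-way demand of the SIC-capable users.

**Theorem 2.** *Consider static channels with $L<\infty$ and any $\mathcal S$. Let $w$ satisfy (1) and have all entries at most $c/n$. Then*
$$\inf_{x^n}U(x^n,w)=\ln P+\min\{\alpha,\mu\}\,\ln\min\{D,n^{\gamma/2}\}+O(1),$$
*where the error is bounded in terms of $\gamma$, $L$ and $c$.*

Appendix B contains the proof. The theorem shows that the static guarantee comes from users who want service in both directions, since no placement can separate their UL traffic from their DL traffic.

## IV. Exact Gain at High SNR

**Theorem 3.** *Let $\mathcal S=[n]$ and fix $\gamma$, $\beta$ and $L$. Assume either*

*(a) static channels, with $\gamma>0$ and $1\le L\le\infty$, or*

*(b) Rayleigh fading, with $\gamma\ge4$ and $1\le L<\infty$.*

*Then, as $n\to\infty$,*
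$$\Gamma_\infty=\frac\gamma2\,\ln\frac{\sqrt3\,n}{4\pi\min\{L,\ln n\}}+o(1). \tag{2}$$

Appendix C contains the proof. The condition on $\gamma$ in (b) is necessary. For $\gamma<4$, Theorem 1 gives $\Gamma_\infty=(1+\frac\gamma4)\ln n-\frac12\ln\ln n+O(1)$.

In the coordinates $z_i=\ln x_i$, the cell is a flat cylinder, and the FD-SIC gain of two neighbors is about $-\gamma\ln|z_i-z_j|$. Thue's circle packing theorem would supply one pair that is essentially as close as neighbors in the hexagonal lattice. Fairness needs such a bound on average over a schedule that serves everyone equally. The next lemma provides the temporal shares of that schedule.

**Lemma 2.** *Given $m\ge1$ distinct points on a flat torus of area $A$, there are geodesic segments $e$ joining them, with lengths $\ell_e>0$ and weights $\theta_e\ge0$, such that the following hold. The weights at each point sum to $2\pi$, with loops counted twice, and*
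$$\sum_e\theta_e\ell_e^2\le4A,\qquad \sum_e\frac{\theta_e}{\pi m}\ln\ell_e^2\le\ln\frac{2A}{\sqrt3\,m}.$$

The weights are the intersection angles of a Delaunay triangulation, whose vertex sums are classical [6]. Combining Euler's formula with convexity is a method of Fejes Tóth [7], and a Delaunay proof of Thue's theorem is given in [8]. Subdivision arguments and hexagonal examples for worst-case Euclidean matchings appear in [9].

*Proof.* Lift the points to a periodic set in the plane and take a periodic Delaunay triangulation. By Euler's formula it has $3m$ edges on the torus. Let $\varphi_e,\varphi'_e$ be the two angles opposite the edge $e$, and set $\theta_e=\pi-\varphi_e-\varphi_e'$. The empty circle property gives $\theta_e\in[0,\pi)$.

At a vertex of degree $r$, the angles opposite the incident edges sum to $r\pi-2\pi$. Hence the incident weights sum to $2\pi$, and $\sum_e\theta_e=\pi m$.

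A triangle has area $\frac14\sum\ell^2\cot\varphi$, summed over its sides and their opposite angles. Furthermore,
$$\cot\varphi_e+\cot\varphi_e'=\frac{\sin(\varphi_e+\varphi_e')}{\sin\varphi_e\sin\varphi_e'}\ge2\cot\frac{\varphi_e+\varphi_e'}2=2\tan\frac{\theta_e}2 .$$
Put $\tau(\theta)=\tan(\theta/2)/(\theta/2)\ge1$, with $\tau(0)=1$. Summing over the triangles gives
$$4A\ge\sum_e\theta_e\ell_e^2\,\tau(\theta_e),$$
which implies the first inequality. By concavity of the logarithm, it also gives
$$\ln\frac{4A}{\pi m}\ge\sum_e\frac{\theta_e}{\pi m}\ln\ell_e^2+\frac1{\pi m}\sum_e\theta_e\ln\tau(\theta_e).$$
The function $\theta\ln\tau(\theta)$ is convex on $[0,\pi)$, because the series
$$\ln\frac{\tan y}y=\sum_{k\ge1}\frac{(4^k-2)\zeta(2k)}{k\pi^{2k}}\,y^{2k}$$
has positive coefficients. The $3m$ weights have mean $\pi/3$. The last term is therefore at least $\ln\tau(\pi/3)=\ln(2\sqrt3/\pi)$, which gives the second inequality. ∎

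## V. Numerical Illustration

The following values are evaluations of the formulas, not simulations. The path-loss exponents in [1] are $4.33$ without line of sight and $1.69$ with it. The cell there lies in an annulus with radii $5$ m and $25\sqrt2$ m, so $L\approx1.96$.

For static channels and $\gamma=4.33$, the main term of (2) is about $6.1$ bit/s/Hz at $n=100$. Each doubling of $n$ adds about $2.17$ bit/s/Hz.

With $\beta=1$ and $\gamma=4.33$, multiplexing gain two is guaranteed from $n\approx P^{0.46}$ users in both channel models. For $\gamma=1.69$, the required number is about $P^{1.18}$ for static channels and $P^{0.70}$ under Rayleigh fading.

## VI. Conclusion

In the model studied here, SIC and equal two-way temporal shares guarantee a high-SNR gain that grows logarithmically with the number of users, wherever they are placed. With a fixed exclusion disk, Rayleigh fading raises the leading term of this guarantee exactly when $\gamma<4$. The analysis assumes power-law path loss and independent fading down to the distances between neighboring users. The additive constant for fading with $\gamma<4$ remains open, as does the fading analogue of Theorem 2.

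## Appendix A: Proof of Theorem 1

Let $M_k$ be the maximum of $k$ independent unit exponentials. Its distribution function $(1-e^{-y})^k$ gives the standard estimates
$$\mathbb EM_k\le\ln(ek),\qquad \mathbb E\Big|\ln\frac{M_k}{\ln(ek)}\Big|\ \text{ is bounded and tends to }0\text{ as }k\to\infty. \tag{3}$$
Put $\Lambda=\frac1n\sum_i\ln|x_i|^{-\gamma}\in[0,\gamma L]$.

Serving the user with the largest $\xi_i$, in a random direction, is a fair HD rule. Conversely, $\ln(1+Pg_i)\le\ln(P|x_i|^{-\gamma})+\ln(1+\max_j\xi_j)$. Hence $U_{\rm HD}-\ln P-\Lambda$ lies between $\mathbb E\ln M_n$ and $\mathbb E\ln(1+M_n)$, and
$$U_{\rm HD}=\ln P+\Lambda+\ln\ln n+o(1). \tag{4}$$
The error is bounded for $n\ge3$ and is uniform in $P$ and $x^n$.

Define $\varepsilon\in(0,1]$ by $\varepsilon^\gamma=n^{\gamma/2}/K$. Then
$$\varepsilon^{-\gamma}n^{\gamma/2}=K,\qquad \varepsilon^\gamma n^2/\beta\le K\ln n,\quad\text{with equality if }\varepsilon<1. \tag{5}$$

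**Upper bound.** Place the users on a $\lceil\sqrt n\rceil\times\lceil\sqrt n\rceil$ grid filling the square of side $\varepsilon/4$ centered at $0.7$. This square lies in the cell, and all distances between users are in $[\varepsilon/(4\sqrt n),\varepsilon]$.

Let $M$ be the largest of all the fading variables, and let
$$Z=n^{-2}\max_{i\ne j}\frac{\xi_i\xi_j}{\xi_{ij}}.$$
Then $\mathbb EM\le1+2\ln n$. Since $\Pr(\xi_i\xi_j/\xi_{ij}>y)\le\mathbb E[\xi_i\xi_j]/y=1/y$, a union bound gives $\Pr(Z>y)\le1/y$. By Lemma 1 and (5), every pair satisfies
$$
\begin{aligned}
e^{R_{i,j}}/P&\le C\big[1+M+\min\{DM^2,\ KZ\ln n+KM\}\big]\\
&\le C\,\Big(1+\frac M{\ln n}\Big)^2(1+Z)\,(\ln n)\min\{D\ln n,K\}.
\end{aligned}
$$
The logarithm of the random factor has bounded mean. Take logarithms and expectations, and subtract (4).

**Lower bound.** Fix any placement. Put $\delta=\varepsilon$ if $\varepsilon<1$, and $\delta=3$ otherwise. We split the users into groups. While $m\ge8$ users remain, put $k=\lfloor m/8\rfloor$ and remove $2k$ users in one of two ways.

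- *Far group.* If the $k$ leftmost and the $k$ rightmost users are separated by a horizontal gap of at least $\delta$, remove these two sets. Failing that, try the same vertically. A far group can occur only when $\varepsilon<1$.
- *Near group.* Otherwise, at least $m-4k\ge4k$ users lie in a square of side $\delta$. Divide it into $\lfloor\sqrt k\rfloor^2$ equal squares and pair users within each square. At most $k$ users stay unpaired, so we can remove $k$ disjoint pairs. Each pair is at distance at most $3\delta/\sqrt k\le9\varepsilon/\sqrt k$.

Between two and seven users remain, and they form the last group.

In each slot, choose a group with probability proportional to its size. In a far group, activate the pair across the two sets with the smallest $\xi_{ij}$. In a near group, activate the pair with the largest $\xi_{ij}$ among its $k$ pairs. In the last group, activate a uniformly random pair. A fair coin decides which user takes the UL. By symmetry, all shares equal $1/n$. The choice is independent of $\xi_1,\dots,\xi_n$.

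In a far group, the selected $\xi_{ij}$ equals $\xi/k^2$ for a unit exponential $\xi$. By (5),
$$J^{\rm IN}_{ij}\ge\xi_i\xi_j\min\{D,\ (k/n)^2K(\ln n)/\xi\}.$$
In a near group, the selected $\xi_{ij}$ is distributed as $M_k$, and
$$J^{\rm SIC}_{ij}\ge\min\{D\xi_i\xi_j,\ 9^{-\gamma}(k/n)^{\gamma/2}KM_k\}.$$
Use Lemma 1, (3), the bound $\ln(ek)\ge(k/n)\ln n$, and the inequality
$$\ln\min\{aX,bY\}\ge\ln\min\{a,b\}-|\ln X|-|\ln Y|.$$
For either kind of group, the conditional mean utility is then at least
$$\ln P+\ln\min\{D,K\ln n\}-C-C\ln(n/k).$$

List the users in reverse order of removal. If the $r$th user is in a far or near group, that group has $k\ge r/16$. The terms $\ln(n/k)$ therefore contribute at most $\frac1n\sum_{r\le n}\ln(16n/r)\le1+\ln16$ on average.

The last group has probability at most $7/n$ and mean utility at least $\ln P-C$. Since $K\le n^{1+\gamma/2}$, it costs at most a constant. Thus
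$$U_{\rm FD}\ge\ln P+\ln\min\{D,K\ln n\}-C,$$
and subtracting (4) gives the lower bound.

For fixed $\beta$, the grid placement does not depend on $P$. The claim about $\Gamma_\infty$ follows. ∎

## Appendix B: Proof of Theorem 2

Here $1\le g_i\le e^{\gamma L}$ and $h_{ij}\ge2^{-\gamma}$, so $J^{\rm IN}_{ij}\le C$. By Lemma 1, an FD pair with $j\in\mathcal S$ has
$$R_{i,j}=\ln P+\ln\min\{D,h_{ij}\}+O(1). \tag{6}$$
Every other virtual user has utility $\ln P+O(1)$.

**Upper bound.** Form three classes: the users in $\mathcal S$ with $w_{{\rm UL},i}\ge w_{{\rm DL},i}$, the other users in $\mathcal S$, and the users outside $\mathcal S$. Place them on grids of spacing at least $1/(C\sqrt n)$ in three fixed disjoint closed squares in the cell.

Only pairs within the first class or within the second can have utility above $\ln P+C$. These pairs have $h_{ij}\le Cn^{\gamma/2}$. Their total probability is at most $\alpha$. It is also at most the DL demand of the first class plus the UL demand of the second, which is $\mu$. Now apply (6).

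**Lower bound.** Give each $i\in\mathcal S$ the budget $\min\{w_{{\rm UL},i},w_{{\rm DL},i}\}$. Assign time to the two closest users with positive budgets, half in each orientation. Each unit of time uses half a unit of both budgets. Whenever a budget runs out, choose a new pair. Stop when the assigned time reaches
$$y_0=\big(\min\{\alpha,\mu\}-2c/n\big)^+.$$

When time $y<y_0$ has been assigned, at least $(\mu-y)n/c\ge2$ users have positive budgets. By the pigeonhole principle, two of them are within distance $C/\sqrt{(\mu-y)n}$. By (6), the utility collected in excess of $y_0\ln P$ is at least
$$\int_0^{y_0}\Big[\ln\min\{D,n^{\gamma/2}\}+\frac\gamma2\ln(\mu-y)-C\Big]dy\ \ge\ \min\{\alpha,\mu\}\ln\min\{D,n^{\gamma/2}\}-C.$$

The remaining demands sum to at most $1-y_0$ in each direction. Their total is $1+\alpha-2y_0\ge1-y_0$. If $y_0>0$, the remaining demand of any one user is at most $2c/n\le1-y_0$. After division by $1-y_0$, they therefore satisfy (1). They can be met in the remaining time, with utility at least $\ln P$ per slot. ∎

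## Appendix C: Proof of Theorem 3

Write $z_i=\ln x_i=t_i+\mathrm i\psi_i$, with $\psi_i$ taken modulo $2\pi$. Define
$$\rho_{ij}=\frac{|x_i-x_j|}{\sqrt{|x_ix_j|}}=\Big|2\sinh\frac{z_i-z_j}2\Big|,\qquad F_{ij}=R_{i,j}-\ln P+\frac\gamma2\ln|x_ix_j|.$$
Then
$$\rho_{ij}^2=4\sinh^2\frac{t_i-t_j}2+4\sin^2\frac{\psi_i-\psi_j}2,\qquad \rho_{ij}\le2e^{|t_i-t_j|/2}. \tag{7}$$
With $\Lambda$ as in Appendix A, a rule with all shares $1/n$ has utility $\ln P+\Lambda+\mathbb EF$, where $F$ is evaluated at the selected pair.

For static channels, $U_{\rm HD}=\ln P+\Lambda+O(1/P)$, and Lemma 1 gives
$$\liminf_{P\to\infty}F_{ij}\ge\gamma\max\Big\{\ln\frac1{\rho_{ij}},\frac{|t_i-t_j|}2\Big\},\qquad e^{F_{ij}}\le\rho_{ij}^{-\gamma}+Ce^{\gamma|t_i-t_j|/2}. \tag{8}$$
Throughout the proof, set
$$W=\min\{L,\ln n\},\quad \eta=n^{-1/3},\quad B=\frac{8(W+\eta)}{\eta^2},\quad T=\frac12\ln\frac{\sqrt3\,n}{4\pi(W+\eta)}.$$
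The right side of (2) is $\gamma T+o(1)$, and $B\ln(e/\eta)=o(n)$.

**Step 1: Shares from the triangulation.** Call a matrix $(a_{ij})$ a *partial schedule* if it is nonnegative, has zero diagonal, and has all row and column sums at most one. We claim that any $m$ users whose $t_i$ lie in an interval of length $W$ have a partial schedule with
$$\sum a_{ij}\ge m-B,\qquad \sum a_{ij}\ln\frac1{\rho_{ij}}\ge mT+\frac m2\ln\frac mn-B\ln\frac e\eta. \tag{9}$$
The case $m=0$ is trivial. Otherwise, take $t$ modulo $W+\eta$ and apply Lemma 2 with $A=2\pi(W+\eta)$.

Call an edge *short* if $\ell_e<\eta$. A short edge is not a loop and does not cross the added gap of width $\eta$. It therefore joins distinct users $i,j$ at distance $\ell_e$ on the cylinder, and
$$\rho_{ij}\le2\sinh(\ell_e/2)\le\ell_e\,e^{\ell_e^2/24}.$$
Let $a_{ij}=a_{ji}$ be the sum of $\theta_e/(2\pi)$ over the short edges joining $i$ and $j$. This is a partial schedule.

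Lemma 2 gives
$$\sum_e\frac{\theta_e}\pi=m,\qquad \sum_e\frac{\theta_e}\pi\ell_e^2\le B\eta^2,\qquad \sum_e\frac{\theta_e}\pi\ln\frac1{\ell_e}\ge mT+\frac m2\ln\frac mn.$$
The edges that are not short thus have $\sum\theta_e/\pi\le B$. Omitting them lowers the last sum by at most $B\ln(1/\eta)$. Replacing $\ell_e$ by $\rho_{ij}$ on the short edges costs at most $B\eta^2/24\le B$. This proves (9).

**Step 2: Rounding.** Given a partial schedule and values $v_{ij}\ge0$, there is a permutation $\sigma$ of $[n]$ without fixed points such that
$$\sum_iv_{i\sigma(i)}\ge\frac{n-2}{n-1}\sum_{i,j}a_{ij}v_{ij}. \tag{10}$$
Indeed, by integrality of the bipartite matching polytope, $(a_{ij})$ is a convex combination of partial permutation matrices with zero diagonal. Extend the best of them to a permutation. If this has two or more fixed points, join them into a cycle. If it has exactly one, insert that point into the least valuable of the other $n-1$ arcs.

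Any rule that selects each $\mathbf v_{i,\sigma(i)}$ with probability $1/n$ meets the demands.

**Step 3: Lower bound in case (a).** While the innermost and outermost remaining users have $|t_i-t_j|>W$, set $a_{ij}=a_{ji}=1$ for them and remove both. This can happen only if $W=\ln n$. Apply Step 1 to the $m$ users who remain.

With $v_{ij}=\max\{\ln(1/\rho_{ij}),|t_i-t_j|/2\}$, we obtain
$$\sum a_{ij}v_{ij}\ge\frac{n-m}2\ln n+mT+\frac m2\ln\frac mn-o(n)\ge nT-o(n).$$
The last inequality uses $m\ln(m/n)\ge m-n$ and $\ln n\ge2T+1$. By (8) and (10), $\Gamma_\infty\ge\gamma T-o(1)$.

**Step 4: Upper bound in case (a).** Put
$$W'=\min\{L,\ \ln n-2\ln\ln n\},\qquad N=\Big\lceil\big(\sqrt3\,\pi n/W'\big)^{1/2}\Big\rceil,\qquad d=2\pi/N.$$
Consider the hexagonal lattice points
$$z=-\tfrac{\sqrt3}2dr+\mathrm i\,d\big(s+\tfrac r2\big),\qquad r,s\in\mathbb Z,\quad 0\le r\le\frac{2W'}{\sqrt3\,d},\quad 0\le s<N.$$
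There are at least $N^2W'/(\sqrt3\pi)\ge n$ of them. Place the users at $n$ of the points $e^z$.

Distances on the cylinder are at least $d$. By (7) and concavity of the sine, $\rho_{ij}\ge d_0:=2\sin(d/2)$. Moreover,
$$\ln(1/d_0)=T+o(1),\qquad d\,e^{W'/2}\le C/\sqrt{\ln n}.$$
Hence (8) gives $F_{ij}\le\gamma T+o(1)$, uniformly over all pairs and all $P$. This proves (a).

**Step 5: Lower bound in case (b).** For large $n$ we have $W=L$. Apply Step 1 to all users, and apply Step 2 with $v_{ij}=\ln(2e^{L/2}/\rho_{ij})\ge0$. The two bounds in (9) yield a permutation $\sigma$ with
$$\frac1n\sum_i\ln\frac1{\rho_{i\sigma(i)}}\ge T-o(1).$$

Divide its arcs into two classes, those in cycles of length two and the rest. Choose a class with probability proportional to its size $m$. Within it, activate the arc with the largest $\xi_{i\sigma(i)}$, using a fair coin between the two arcs of a two-cycle. Each arc is selected with probability $1/n$.

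The selected fading variable is distributed as $M_{m/2}$ or $M_m$. By (3), the mean of its logarithm is at least $\ln\ln n-o(1)$. Here a class with $m\le n/\ln n$ costs only $O(\ln\ln n/\ln n)$.

By Lemma 1,
$$F_{ij}\ge\ln\min\{\xi_{ij}\rho_{ij}^{-\gamma},\ D\xi_i\xi_j\}.$$
Let $P\to\infty$, use monotone convergence, and subtract (4). This gives $\Gamma_\infty\ge\gamma T-o(1)$.

**Step 6: Upper bound in case (b).** Use the placement of Step 4, and take $M$ and $Z$ from Appendix A. Lemma 1 gives
$$e^{F_{ij}}\le\xi_{ij}\rho_{ij}^{-\gamma}+C(1+M+n^2Z).$$
By (7), $\rho_{ij}$ is at least $2/\pi$ times the distance on the cylinder. Hence at most $Cn$ pairs have $\rho_{ij}\le2d_0$.

Put $Y=\big(\max_{i\ne j}\xi_{ij}(d_0/\rho_{ij})^\gamma-\ln n\big)^+$. Since $\gamma\ge4$, a union bound gives, for $y\ge0$,
$$\Pr(Y>y)\le Cn\,e^{-\ln n-y}+n^2e^{-16(\ln n+y)}\le Ce^{-y}.$$
Also $d_0^{-\gamma}\ge n^2/C$. Therefore
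$$\max_{i\ne j}F_{ij}\le\ln\big(d_0^{-\gamma}\ln n\big)+\ln\Big(1+\frac{Y+CZ+C(1+M)/n^2}{\ln n}\Big).$$
The mean of the last term tends to zero, because $\ln(1+y)\le\sqrt y$, $\mathbb E\sqrt Z\le2$ and $\mathbb EY\le C$. Subtracting (4) gives $\Gamma_\infty\le\gamma T+o(1)$. ∎
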